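# High-Dimensional Cutting-Plane Expectation-Maximization Algorithm with Near-Optimal Gradient Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse parameter in a latent variable model whose Q-function is $\mu$-strongly concave and $\gamma$-stable. The standard guarantee for expectation-maximization (EM) requires order $K=\mu/(\mu-\gamma)$ updates for each halving of the error, and the variance-reduced algorithm of Zhu et al. (2017) covers only bounded $K$. We show that sparsity can be used to accelerate EM. For every $\gamma<\mu$, our algorithm halves the error in $O(\min\{K,\sqrt{sK}\})$ updates, independently of the dimension, until it reaches a statistical error of optimal order. With an adaptive schedule, $m$ halvings take $O(sm)$ updates plus a term bounded independently of $m$, so the asymptotic rate does not depend on $K$. A lower bound for all randomized algorithms shows that the number of updates is optimal within a factor $O(\log 2K)$, and within a constant in three regimes. The main tool is a center-of-gravity method under a Laplace distribution.

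## 1. Introduction

The EM algorithm (Dempster et al., 1977) is the standard method for fitting latent variable models, and it is slow when the latent variables hide most of the information. Balakrishnan et al. (2017) quantified this behavior. If the Q-function is $\mu$-strongly concave in its first argument and $\gamma$-stable in its second, an EM update contracts the error by $\gamma/\mu$. Reducing the error by a factor $2^m$ therefore takes order $Km$ updates, where

$$K=\frac{\mu}{\mu-\gamma}.$$

Wang et al. (2014) and Yi & Caramanis (2015) carried this theory to sparse high-dimensional models. Zhu et al. (2017) then introduced variance reduction. Their Theorem 4.4 gives gradient complexity $O((N+b\kappa^2)m)$, where $N$ is the sample size, $b$ the mini-batch size and $\kappa$ the condition number. That theorem needs $\gamma<\mu/\sqrt{2\kappa}$, inflates the sparsity by a factor of order $\kappa^4$, and is stated for a resampling algorithm.

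In these works sparsity controls the statistical error. Here we also use it to reduce the number of updates. Each EM update determines a halfspace that contains the true parameter with a margin. We restrict a Laplace distribution to the intersection of these halfspaces and perform the next update at its mean. The resulting complexity is governed by

$$T^\star=\min\Big\{Km,\ \ sm+\sqrt{Ks\min\{s,m\}}\Big\}.\tag{1.1}$$

Our contributions are the following.

- We give an algorithm that converges for every $\gamma<\mu$, without resampling or sparsity inflation. Neither this range of $\gamma$ nor the order of its statistical error can be improved.
- It uses $O(m\min\{K,\sqrt{sK}\})$ EM updates, with no dependence on the dimension and no logarithmic factor. To our knowledge, this is the first dimension-free bound under these conditions that is sublinear in $K$.
- An adaptive schedule uses $O(T^\star\log 2K)$ updates. For fixed $s$ it uses $O(m+\sqrt K\log 2K)$ updates, in place of $O(Km)$.
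- For $K\ge2$, every randomized algorithm needs $\Omega(T^\star)$ updates and $\Omega(NT^\star)$ gradient evaluations.

Section 2 reviews earlier work, Section 3 describes the algorithm, Section 4 states the results and Section 5 concludes. The proofs are in the appendices. The paper is theoretical and reports no experiments.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(r;\beta)$ for the Euclidean ball of radius $r$ around $\beta$, and $\Pi_{\mathcal C}$ for projection onto a closed convex set. The vector $z_S$ is the restriction of $z$ to $S\subseteq[d]$, and $e_j$ is a standard basis vector. The operator $\mathcal H_s$ keeps the $s$ entries of largest magnitude. Since $\mathcal H_s(z)$ is a nearest $s$-sparse vector to $z$,

$$\|\mathcal H_s(z)-w\|\le2\|z-w\|\quad\text{for every $s$-sparse }w.\tag{1.2}$$

The letter $C$ and the symbols $O,\Omega$ involve absolute constants only.

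## 2. Related Work

The high-dimensional analyses of Wang et al. (2014), Yi & Caramanis (2015) and Zhu et al. (2017) establish a contraction at each step. Cai et al. (2019) and Wang et al. (2023) removed sample splitting for Gaussian mixtures and mixtures of regressions, under conditions that keep the contraction factor away from one. Extrapolation schemes such as that of Varadhan & Roland (2008) speed up EM in practice, but do not come with a better worst-case bound under the present conditions.

Variance-reduced EM was developed further by Chen et al. (2018), Karimi et al. (2019) and Fort et al. (2020). Those results assume that the E-step of each observation is regular in the current parameter. Neither Zhu et al. (2017) nor we assume this. Accelerated sparse solvers (Tang et al., 2018) improve the dependence on $\kappa$ for a fixed objective, which concerns the cost of one M-step rather than the number of E-steps.

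For general contractions with factor $1-1/K$ in unrestricted dimension, order $Km$ evaluations are necessary (Nemirovski & Yudin, 1983; Sikorski, 2001). Park & Ryu (2022) give exact bounds for the residual. Cutting planes need $O(d(m+\log K))$ evaluations (Huang et al., 1999). These are the closest benchmarks for our bounds. The first ignores sparsity, and the second grows with $d$.

We use several known ideas.

- The center-of-gravity method is due to Levin (1965) and Newman (1965). Gilad-Bachrach et al. (2004) used its log-concave version to obtain mistake bounds.
- Laplace priors are familiar in sparse aggregation (Dalalyan et al., 2018).
- Our averaging step is an accuracy certificate in the sense of Nemirovski et al. (2010).
- Restarts followed by thresholding appear in Juditsky et al. (2020).
- Our M-step uses the gradient estimator of Johnson & Zhang (2013), in the bivariate form of Zhu et al. (2017), with the confidence boosting of Nemirovski & Yudin (1983).

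The pairing of an $\ell_1$ domain with Euclidean regularity is also the subject of a question of Guzmán (2015), and the movement bounds of Bubeck et al. (2020) are similar in spirit to our Lemma A.2. We claim no priority for consequences of that lemma in convex optimization.

## 3. Methodology

### 3.1. Background

Let $f_\beta(y,z)$ be the joint density of an observation and its latent variable, and let $p_\beta(z\mid y)$ be the conditional density. The true parameter $\beta^*\in\mathbb R^d$ has at most $s$ nonzero entries, where $s\le d$ is known. Split the $N=nb$ observations into mini-batches $\mathcal D_1,\dots,\mathcal D_n$ and set

$$q_i(\beta;\beta')=\frac1b\sum_{j\in\mathcal D_i}\int p_{\beta'}(z\mid y_j)\log f_\beta(y_j,z)\,dz,\qquad Q_n=\frac1n\sum_{i=1}^nq_i .$$

We assume that each $q_i$ is defined on $\mathbb R^d\times\mathbb R^d$ and has a gradient $\nabla_1q_i$ in its first argument. The generic theory does not use the integral form. As in Zhu et al. (2017), computing $\nabla_1q_i$ counts as $b$ gradient evaluations, and the gradient complexity is the total count.

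### 3.2. Illustrative Example

**Example 3.1** (Weakly Separated Sparse Gaussian Mixture). Let $Y=Z\beta^*+V$, where $Z$ is a uniform sign and $V\sim N(0,I_d)$ is independent of $Z$. Then

$$\nabla_1Q_n(\beta;\beta')=M_N(\beta')-\beta,\qquad M_N(x)=\frac1N\sum_{j=1}^N\tanh(x^\top y_j)\,y_j .$$

When $\xi=\|\beta^*\|$ is small, $K$ is of order $\xi^{-2}$.

### 3.3. Proposed Algorithm

The algorithm is given the constants $L,\mu,\gamma$ of Section 4, and $\kappa=L/\mu$. For an $s$-sparse vector $c$, fix a set $S$ of exactly $s$ indices containing its support, and define

$$\mathcal C(c,r,A)=\{z:\ \|z-c\|\le r,\ \ \|z_{S^c}\|_1\le Ar\},\qquad 0<A\le\sqrt s .$$

If $\|c-\beta^*\|\le r$, then $\beta^*\in\mathcal C(c,r,\sqrt s)$.

Only the first routine accesses the data. We call one execution of it an *EM update*.

**Algorithm 1** $\mathrm{Update}(x;\mathcal C,\theta)$

1. **Parameters:** a number of epochs $J$ and a failure probability $\delta'$. Put $\alpha=(\theta^2/(128K))^{1/J}$.
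2. **E-step:** fix the second argument at $\bar x=\Pi_{\mathcal C}(x)$, and set $\tilde z=\bar x$.
3. **M-step:** repeat the following $J$ times.
   - Compute $\nabla_1Q_n(\tilde z;\bar x)$.
   - Make $\lceil18\log(J/\delta')\rceil$ independent runs from $z_0=\tilde z$. Each run takes $\lceil216\kappa^2/\alpha^2\rceil$ steps of the following form, with a fresh uniform $i\in[n]$ at each step:
   $$v_t=\nabla_1q_i(z_t;\bar x)-\nabla_1q_i(\tilde z;\bar x)+\nabla_1Q_n(\tilde z;\bar x),\qquad z_{t+1}=\Pi_{\mathcal C}\Big(z_t+\frac{2v_t}{\mu(t+6\kappa^2)}\Big).$$
   - Among the balls centered at an endpoint that contain more than half of the endpoints, take a smallest one. Replace $\tilde z$ by its center.
4. **Output:** $\tilde z$.

The second routine chooses where the updates are made. Call $x$ *central* for a distribution with a density if every halfspace whose boundary contains $x$ has probability at most $3/4$. For a log-concave density, every closed halfspace containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12). The mean is therefore central, so central points exist for all the distributions below.

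**Algorithm 2** $\mathrm{Refine}(c,r,A,\theta)$

1. Set $\mathcal C=\mathcal C(c,r,A)$.
2. If $s>K$, start from $x=c$, repeat $x\leftarrow\mathrm{Update}(x;\mathcal C,\theta)$ a total of $\lceil4K\rceil$ times, and return $\mathcal H_s(x)$. This branch is used only with $\theta=1/2$.
3. Otherwise set $h=\theta r/\sqrt{8K}$. Let $\pi$ have density proportional to $\exp(-\sum_j|z_j-c_j|/\lambda_j)$, where $\lambda_j=r/\sqrt s$ on $S$ and $\lambda_j=h/8$ off $S$. Put
$$\Gamma=s\Big(1+\log\frac{23\sqrt{K/s}}{\theta}\Big)+\frac{23A\sqrt K}{\theta},\qquad T=\lceil5\Gamma\rceil,\qquad P_0=\mathbb R^d .\tag{3.1}$$
4. For $t=1,\dots,T$:
   - take a central point $x_t$ of $\pi(\cdot\mid P_{t-1})$;
   - compute $y_t=\mathrm{Update}(x_t;\mathcal C,\theta)$;
   - set $a_t=(y_t-x_t)/\|y_t-x_t\|$, or any unit vector if $y_t=x_t$;
   - set $P_t=P_{t-1}\cap\{z:\langle a_t,z-x_t\rangle\ge0\}$.
5. Define the affine functions $F_t(z)=\|x_t-z\|^2-\|y_t-z\|^2$. Choose a probability vector $p$ minimizing $\max_{z\in\mathcal C}\sum_tp_tF_t(z)$.
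6. **T-step:** return $\mathcal H_s\big(\Pi_{\mathcal C}(\sum_tp_tx_t)\big)$.

The two terms of $\Gamma$ are the cost of refining the current support and the cost of finding new coordinates. The adaptive schedule below pays the second cost only at scales where new coordinates can appear.

**Algorithm 3** Cutting-Plane EM

Start from $(c,r)=(\beta^{\rm init},R)$, and put $\epsilon=2^{-m}R$.

*Fixed schedule.* While $r>\epsilon$, set $c\leftarrow\mathrm{Refine}(c,r,\sqrt s,1/2)$ and $r\leftarrow r/2$. Output $\widehat\beta=c$.

*Adaptive schedule* (for $s\le K$). Put $\theta_0=1/(16K^2)$ and $A_0=\min\{\sqrt s,\ s\log(2K)/\sqrt K\}$. A candidate $x$ *passes* if

$$\big\|\mathrm{Update}(x;\mathcal C(c,r,\sqrt s),\theta_0)-x\big\|\le2\theta_0r .$$

While $r\ge64K^4\epsilon$, perform the following round.

1. Test the candidate $\mathrm{Refine}(c,r,s\theta_0/\sqrt K,\theta_0)$.
2. If it fails, try $A=\min\{2^kA_0,\sqrt s\}$ for $k=0,1,\dots$ until a candidate passes. The candidate for $A$ is $c^{(I)}$, where $I=\lceil\log_2(1/\theta_0)\rceil$, $c^{(0)}=c$ and $c^{(i+1)}=\mathrm{Refine}(c^{(i)},2^{-i}r,A,1/2)$.
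3. Replace $c$ by the passing candidate and $r$ by $r/(2K)$.

Then finish with the fixed schedule.

Central points and the weights $p$ require no gradient evaluations. Central points can be approximated by sampling, as in Bertsimas & Vempala (2004). We do not analyze this arithmetic overhead.

## 4. Main Theoretical Results

Throughout, $\beta^{\rm init}$ is $s$-sparse and $\|\beta^{\rm init}-\beta^*\|\le R$. The first two conditions are those of Zhu et al. (2017).

**Condition 4.1** (Smoothness). For all $i$ and all $x,z,z'\in\mathcal B(2R;\beta^*)$,
$$\|\nabla_1q_i(z;x)-\nabla_1q_i(z';x)\|\le L\|z-z'\| .$$

**Condition 4.2** (Concavity). For all $x,z,z'\in\mathcal B(2R;\beta^*)$,
$$\langle\nabla_1Q_n(z;x)-\nabla_1Q_n(z';x),z-z'\rangle\le-\mu\|z-z'\|^2 .$$

**Condition 4.3** (Restricted stability). Let $\mathcal N(r)=\{z:\|z-\beta^*\|\le2r,\ \|z-\beta^*\|_1\le4\sqrt s\,r\}$. For all $r\in(0,R]$ and $x,z\in\mathcal N(r)$,
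$$\langle\nabla_1Q_n(\beta^*;x),z-\beta^*\rangle\le\gamma\|x-\beta^*\|\,\|z-\beta^*\|+\Delta r .$$

Write $g=\nabla_1Q_n(\beta^*;\beta^*)$. The stability condition of Zhu et al. (2017) is

$$\|\nabla_1Q_n(\beta^*;x)-g\|\le\gamma\|x-\beta^*\|.\tag{4.1}$$

By the Cauchy–Schwarz and Hölder inequalities, (4.1) on $\mathcal B(2R;\beta^*)$ implies Condition 4.3 with $\Delta=4\sqrt s\,\|g\|_\infty$.

### 4.1. Theory for the Generic Model

**Theorem 4.4.** Suppose Conditions 4.1–4.3 hold with $0\le\gamma<\mu$, and put $\epsilon_{\rm stat}=128\Delta/(\mu-\gamma)$. Let $m\ge1$ be an integer and $\delta\in(0,1/2)$. In each part below, take $\delta'=\delta/U$. Then the conclusion holds with probability at least $1-\delta$, and $\widehat\beta$ is $s$-sparse.

(a) The fixed schedule makes at most $U=O(m\min\{K,\sqrt{sK}\})$ EM updates, and
$$\|\widehat\beta-\beta^*\|\le\max\{2^{-m}R,\ 5\epsilon_{\rm stat}\}.$$

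(b) If $s\le K$ and $2^{-m}R\ge\epsilon_{\rm stat}$, the adaptive schedule achieves $\|\widehat\beta-\beta^*\|\le2^{-m}R$ with at most
$$U=O\Big(sm+\log(2K)\Big[\sqrt{Ks\min\{s,m\}}+s\min\{m,\ s\log 2K\}\Big]\Big)$$
EM updates.

Let $\Lambda=\log(2U\log(4K)/\delta)$. With $J=\lceil\log(128K/\theta^2)\rceil$, each update costs $O((N+b\kappa^2\Lambda)\log2K)$ gradient evaluations. With $J=1$, it costs $O(N+b\kappa^2K^2\Lambda)$ in (a) and $O(N+b\kappa^2K^{10}\Lambda)$ in (b).

**Remark 4.5.** In the notation of Theorem 4.4 of Zhu et al. (2017), one has $0<1-\tau\le\eta\mu\le1/(8\kappa^2)$. Their hypotheses therefore force $\gamma<\mu/\sqrt{2\kappa}$, so that $K<3.5$. They also force a truncation level $\Omega(\kappa^4s^*)$, where $s^*$ is the true sparsity. Their statistical term is then $\Omega(\kappa^{5/2}\sqrt{s^*}\|g\|_\infty/\mu)$.

In that range, part (a) with $s=s^*$ has statistical error $O(\sqrt{s^*}\|g\|_\infty/\mu)$ and gradient complexity $O((N+b\kappa^2\Lambda)m)$. There are two costs. The factor $\Lambda=O(\log(m/\delta))$ pays for a high-probability guarantee. The initial point must also lie within half the radius on which the conditions hold, or a quarter if it first has to be thresholded.

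The next theorem applies to every algorithm that accesses the data through the gradients $\nabla_1q_i$, at arbitrary and possibly dense points.

**Theorem 4.6.** Let $n\ge1$, $s\ge3$, $m\ge6$, $K\ge2$ and $d\ge s\sqrt K$. Consider all instances $(q_1,\dots,q_n,\beta^*)$ such that

- $\|\beta^*\|_0\le s$, $\|\beta^*\|\le R$ and $g=0$;
- Conditions 4.1 and 4.2 with $L=\mu$, and inequality (4.1), hold on all of $\mathbb R^d$.

Suppose a randomized algorithm returns a point within $2^{-m}R$ of $\beta^*$ with probability at least $9/10$ on each such instance. Then its worst-case expected gradient complexity is $\Omega(NT^\star)$. Its worst-case expected number of distinct second arguments, and hence of EM updates, is $\Omega(T^\star)$.

**Remark 4.7.** In the range of Theorem 4.6, the two theorems give the following picture.

| Regime | Optimal number of EM updates |
|---|---|
| $s\ge K$ | $\Theta(Km)$ |
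| $s\le K$, $m$ bounded | $\Theta(\sqrt{sK})$ |
| $s\le K$, $m\ge\sqrt K\log2K+s\log^22K$ | $\Theta(sm)$ |
| all $s,K,m$ | between $\Omega(T^\star)$ and $O(T^\star\log2K)$ |

Thus the classical count $Km$ can be improved in order exactly when $s\ll K$. When $N$ dominates the cost of an update with $J=1$, the same table multiplied by $N$ describes the gradient complexity. Under the weaker requirement $N\ge b\kappa^2\Lambda$, our gradient complexity is optimal within $O(\log^22K)$.

The lower bound concerns the class defined by the conditions. Its instances are not claimed to be likelihoods, and a particular model may admit a faster method.

**Remark 4.8.** The threshold and the statistical error are also sharp. Let $\nabla_1q_i(z;x)=-\mu z+\gamma x$ for all $i$. Conditions 4.1, 4.2 and (4.1) then hold for every choice of $\beta^*$, with $g=-(\mu-\gamma)\beta^*$. No algorithm can distinguish the two parameters $\pm t(e_1+\dots+e_s)$. For one of them, it errs by at least $t\sqrt s=\sqrt s\|g\|_\infty/(\mu-\gamma)$ with probability at least $1/2$. If $\gamma=\mu$, the same ambiguity occurs with $g=0$.

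### 4.2. Implications for a Specific Model

**Corollary 4.9.** In Example 3.1, suppose $0<\xi\le1$ and $R\le\xi/8$. Put $\ell=s\log(ed/s)+\log(1/\delta)$ and assume $N\ge C\ell$. Run the fixed schedule with $L=\mu=1$ and $\gamma=1-\xi^2/5$. It makes $O(m\min\{\xi^{-2},\sqrt s/\xi\})$ EM updates, and with probability at least $1-2\delta$,
$$\|\widehat\beta-\beta^*\|\le\max\Big\{2^{-m}R,\ \frac C\xi\sqrt{\frac\ell N}\Big\}.$$

**Remark 4.10.** The corresponding corollary of Zhu et al. (2017) needs a large signal-to-noise ratio and loses a factor $\sqrt{\log N}$ through resampling. Corollary 4.9 allows arbitrarily weak separation and has no such factor. For $\xi\ll s^{-1/2}$, it also improves the count $m\xi^{-2}$ given by the contraction analysis of EM.

## 5. Conclusions and Future Work

Under smoothness, concavity and stability alone, sparsity reduces the number of EM updates from $Km$ to $T^\star$, up to a factor $\log 2K$, and no algorithm can improve on $T^\star$. We have not removed this logarithm at intermediate accuracies. Nor have we determined the optimal dependence on $\kappa$ for small samples. A cheap substitute for the central points would be the main step toward a practical method.

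## A. Proof of Theorem 4.4

### A.1. One EM Update

**Lemma A.1.** Let $\mathcal C=\mathcal C(c,r,A)$ contain $\beta^*$, where $r\le R$. Let $\theta\in(0,1)$ satisfy $4\theta^2r\ge\epsilon_{\rm stat}$, and put $h=\theta r/\sqrt{8K}$. For every $x\in\mathbb R^d$, with probability at least $1-\delta'$, the point $y=\mathrm{Update}(x;\mathcal C,\theta)$ satisfies

$$\|y-\beta^*\|^2\le(1-1/K)\|x-\beta^*\|^2+h^2.\tag{A.1}$$

*Proof.* For $z\in\mathcal C$ we have $\|z-\beta^*\|\le2r$ and $\|z-\beta^*\|_1\le2\sqrt s\,r+2Ar$. Hence $\mathcal C\subseteq\mathcal N(r)$, and all three conditions apply on $\mathcal C$. Write $G(z)=\nabla_1Q_n(z;\bar x)$, and let $y^\circ$ maximize $Q_n(\cdot;\bar x)$ over $\mathcal C$.

*The exact update.* Optimality gives $\langle G(y^\circ),y^\circ-\beta^*\rangle\ge0$. By Conditions 4.2 and 4.3,
$$\mu\|y^\circ-\beta^*\|^2\le\langle G(\beta^*),y^\circ-\beta^*\rangle\le\frac{\gamma^2}{2\mu}\|\bar x-\beta^*\|^2+\frac\mu2\|y^\circ-\beta^*\|^2+\Delta r .$$
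We have $(\gamma/\mu)^2\le1-1/K$ and $\|\bar x-\beta^*\|\le\|x-\beta^*\|$. Also $2\Delta r/\mu=r\epsilon_{\rm stat}/(64K)\le h^2/2$. Therefore

$$\|y^\circ-\beta^*\|^2\le(1-1/K)\|x-\beta^*\|^2+h^2/2.\tag{A.2}$$

*One run.* Condition on $\tilde z$. Put $D_t=\mathbb E\|z_t-y^\circ\|^2$, $u=t+6\kappa^2$ and $\eta=2/(\mu u)\le\mu/(3L^2)$. The conditional mean of $v_t$ is $G(z_t)$. By Condition 4.1,
$$\mathbb E\|v_t-G(y^\circ)\|^2\le L^2D_t+L^2\,\mathbb E\|z_t-\tilde z\|^2\le3L^2D_t+2L^2D_0 .$$
Since $y^\circ=\Pi_{\mathcal C}(y^\circ+\eta G(y^\circ))$ and projections are nonexpansive,
$$D_{t+1}\le(1-2\eta\mu+3\eta^2L^2)D_t+2\eta^2L^2D_0\le\Big(1-\frac2u\Big)D_t+\frac{8\kappa^2D_0}{u^2}.$$
Induction, using $(u-1)/u^2\le1/(u+1)$, gives $D_t\le8\kappa^2D_0/(t+6\kappa^2)$. At the endpoint, $D_t\le\alpha^2D_0/27$. By Markov's inequality, the endpoint is within $\alpha\sqrt{D_0}/3$ of $y^\circ$ with probability at least $2/3$. Call such an endpoint good.

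*Boosting.* By Hoeffding's inequality, more than half of the endpoints are good with probability at least $1-\delta'/J$. In that case the selected ball has radius at most $2\alpha\sqrt{D_0}/3$ and contains a good endpoint. Its center is thus within $\alpha\sqrt{D_0}$ of $y^\circ$.

With probability at least $1-\delta'$ all $J$ epochs succeed, and then $\|y-y^\circ\|\le2r\alpha^J=\theta^2r/(64K)$. Both points lie in $\mathcal C$, so
$$\|y-\beta^*\|^2-\|y^\circ-\beta^*\|^2\le4r\|y-y^\circ\|\le h^2/2 .$$
Combining this with (A.2) proves (A.1). □

Call an update *accurate* if it satisfies (A.1) whenever the hypotheses of Lemma A.1 hold. The first $U$ updates are all accurate with probability at least $1-\delta$. It therefore suffices to prove the error bounds and the bounds on the number of updates when every update is accurate. We assume this from now on.

### A.2. Cutting Planes under a Laplace Distribution

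**Lemma A.2.** Suppose $s\le K$. In Algorithm 2, no $z\in\mathcal C$ satisfies $\langle a_t,z-x_t\rangle\ge h$ for all $t\le T$.

*Proof.* Fix the completed run, and suppose such a $z$ exists. Centrality gives $\pi(P_T)\le(3/4)^T$. We derive a conflicting lower bound.

Put $\lambda=h/8$. Let $X$ have independent coordinates with density $e^{-|u|/\lambda}/(2\lambda)$, and let
$$E=\{w:|\langle a_t,w\rangle|\le h\text{ for all }t\le T\}.$$
Then $z+E\subseteq P_T$.

*The probability of $E$.* Comparing characteristic functions shows that $X_j$ has the law of $\lambda\sqrt{2W_j}\,\zeta_j$, where the $W_j$ are standard exponential, the $\zeta_j$ are standard normal, and all are independent. Given $W$, the variables $\langle a_t,X\rangle$ are jointly centered Gaussian. Their variances are $\sigma_t^2=2\lambda^2\sum_ja_{t,j}^2W_j$, and $\mathbb E\sigma_t^2=2\lambda^2$.

Šidák's inequality (Šidák, 1967) states that a centered Gaussian vector $(V_t)$ satisfies $\mathbb P(|V_t|\le h\text{ for all }t)\ge\prod_t\mathbb P(|V_t|\le h)$. For $V\sim N(0,\sigma^2)$,
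$$\mathbb P(|V|\le h)\ge1-e^{-h^2/(2\sigma^2)}\ge e^{-2\sigma^2/h^2},$$
because $-\log(1-e^{-u})\le1/(e^u-1)\le1/u$ for $u>0$. Jensen's inequality now gives
$$\mathbb P(X\in E)\ge\mathbb E\exp\Big(-\frac2{h^2}\sum_t\sigma_t^2\Big)\ge e^{-4T\lambda^2/h^2}=e^{-T/16}.$$

*Translation.* Since $s\le K$, every $\lambda_j$ is at least $\lambda$. Hence
$$\frac{|z_j+w_j-c_j|}{\lambda_j}\le\frac{|w_j|}\lambda+\frac{|z_j-c_j|}{\lambda_j}.$$
So the density of $\pi$ at $z+w$ is at least the density of $X$ at $w$ multiplied by
$$\exp\Big(-s\log\frac r{\lambda\sqrt s}-\frac{\sqrt s\,\|(z-c)_S\|_1}{r}-\frac{\|z_{S^c}\|_1}\lambda\Big).$$
This factor is at least $e^{-\Gamma}$, because $r/\lambda\le23\sqrt K/\theta$, $\|(z-c)_S\|_1\le\sqrt s\,r$ and $\|z_{S^c}\|_1\le Ar$.

We conclude that $e^{-\Gamma-T/16}\le\pi(P_T)\le(3/4)^T$. Since $\log(4/3)-1/16>1/5$, this contradicts $T\ge5\Gamma$. □

**Lemma A.3.** Under the hypotheses of Lemma A.1, with $\theta=1/2$ if $s>K$, the output of $\mathrm{Refine}(c,r,A,\theta)$ is within $\theta r$ of $\beta^*$.

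*Proof.* If $s>K$, iterating (A.1) gives $\|x-\beta^*\|^2\le e^{-4}r^2+r^2/32\le r^2/16$. The claim follows from (1.2).

Let $s\le K$, and put $d_t=\|y_t-x_t\|$. Then $F_t(z)=2d_t\langle a_t,z-x_t\rangle-d_t^2$. If $F_t(z)\ge h^2$, then $d_t>0$ and
$$\langle a_t,z-x_t\rangle\ge\frac{h^2+d_t^2}{2d_t}\ge h .$$
Lemma A.2 therefore gives $\max_{z\in\mathcal C}\min_tF_t(z)\le h^2$. The $F_t$ are affine and $\mathcal C$ is compact and convex. By the minimax theorem, the chosen weights satisfy $\sum_tp_tF_t(\beta^*)\le h^2$.

On the other hand, (A.1) says that $F_t(\beta^*)\ge\|x_t-\beta^*\|^2/K-h^2$. Hence
$$\Big\|\sum_tp_tx_t-\beta^*\Big\|^2\le\sum_tp_t\|x_t-\beta^*\|^2\le2Kh^2=\theta^2r^2/4 .$$
Projection onto $\mathcal C$ does not increase the error, and thresholding at most doubles it. □

### A.3. The Fixed Schedule

Let $c_k$ be the estimate at radius $r_k=2^{-k}R$. If $\|c_k-\beta^*\|\le r_k$ and $r_k\ge\epsilon_{\rm stat}$, Lemma A.3 gives $\|c_{k+1}-\beta^*\|\le r_{k+1}$. So the final error is at most $r_m$, unless some $k<m$ has $r_k<\epsilon_{\rm stat}$.

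In that case take the first such $k$, for which $\|c_k-\beta^*\|\le r_k$. Every output of Refine is obtained by thresholding a point of $\mathcal C$. Thus (1.2) gives $\|c_{j+1}-c_j\|\le2r_j$ for all $j$, and the final error is at most $r_k+4r_k<5\epsilon_{\rm stat}$.

For $s>K$, each call uses $\lceil4K\rceil$ updates. For $s\le K$, applying $1+\log u\le u$ in (3.1) gives $\Gamma\le92\sqrt{sK}$. This proves (a).

### A.4. The Adaptive Schedule

For $\rho>0$, define
$$a(\rho)=\max\{\|\beta^*_V\|_1/\rho:\ V\subseteq\mathrm{supp}(\beta^*),\ \|\beta^*_V\|\le\rho\}\le\sqrt s .$$
If $c$ is $s$-sparse and $\|c-\beta^*\|\le\rho$, then $\|\beta^*_{S^c}\|\le\rho$. Consequently,

$$\beta^*\in\mathcal C(c,\rho,A)\quad\text{whenever }A\ge a(\rho).\tag{A.3}$$

**Lemma A.4.** If $\rho_{i+1}\le\rho_i/2$ for $1\le i<k$, then $\sum_{i=1}^ka(\rho_i)\le2\sqrt{s\min\{s,k\}}$.

*Proof.* Let $V_i$ attain $a(\rho_i)$, and put $V_i'=V_i\setminus\bigcup_{l>i}V_l$. A coordinate $j\in V_i'$ contributes at most $\sum_{l\le i}|\beta_j^*|/\rho_l\le2|\beta^*_j|/\rho_i$ to the sum. The sum is therefore at most
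$$2\sum_i\|\beta^*_{V_i'}\|_1/\rho_i\le2\sum_i\sqrt{|V_i'|}.$$
The sets $V_i'$ have total size at most $s$, and at most $\min\{s,k\}$ of them are nonempty. The Cauchy–Schwarz inequality finishes the proof. □

*Correctness.* Suppose a round starts with $\|c-\beta^*\|\le r$. Since $r\ge64K^4\epsilon$, we have $4\theta_0^2r\ge\epsilon_{\rm stat}$. Let $x$ be a candidate, let $y$ be the update computed by its test, and put $D=\|x-\beta^*\|$ and $\vartheta=\theta_0r$. By (A.1),
$$\|y-\beta^*\|^2\le(1-1/K)D^2+\vartheta^2/(8K).$$

If $D\le\vartheta$, then $\|y-\beta^*\|\le\vartheta$, so $x$ passes. Conversely, if $x$ passes, then
$$\frac{D^2}K-\frac{\vartheta^2}{8K}\le D^2-\|y-\beta^*\|^2\le2D\|y-x\|\le4\vartheta D .$$
This gives $D\le5K\vartheta\le r/(2K)$. Every passing candidate therefore preserves the invariant $\|c-\beta^*\|\le r$.

The radii in step 2 lie in $(\theta_0r,r]$ and exceed $\epsilon_{\rm stat}$. Let $\bar a$ be the largest value of $a(\cdot)$ at these radii. If $A\ge\bar a$, then (A.3) and Lemma A.3 show inductively that $\|c^{(i)}-\beta^*\|\le2^{-i}r$. In particular, $c^{(I)}$ passes. Since $\bar a\le\sqrt s$, every round ends. The closing fixed schedule uses only radii larger than $\epsilon\ge\epsilon_{\rm stat}$, so the output has error at most $\epsilon$.

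*Cost of step 1.* There are at most $m/\log_2(2K)$ rounds. By (3.1), step 1 uses $O(s\log2K)$ updates per round, hence $O(sm)$ in total.

*Number of rounds that reach step 2.* Suppose no $|\beta_j^*|$ lies in $(\theta_0r/\sqrt K,\,r]$. Every entry of $\beta^*_{S^c}$ has magnitude at most $r$, hence at most $\theta_0r/\sqrt K$. Thus $\beta^*\in\mathcal C(c,r,s\theta_0/\sqrt K)$, and the first candidate passes by Lemma A.3.

The endpoints of this interval have ratio $16K^{5/2}\le(2K)^4$. Each nonzero coordinate can therefore lie in it during at most four rounds. So at most $\min\{4s,\ m/\log_2(2K)\}$ rounds reach step 2.

*Cost of step 2.* For $\theta=1/2$, the first term of $\Gamma$ is
$$O(\min\{\sqrt{sK},\ s\log2K\})=O(A_0\sqrt K).$$
A trial with $A\ge A_0$ thus uses $O(A\sqrt K\log2K)$ updates, including its test. Summing over the doubling sequence bounds the cost in one round by
$$O\big((A_0+\bar a)\sqrt K\log2K\big)=O\big(s\log^22K+\bar a\sqrt K\log2K\big).$$

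In each round, select a radius attaining $\bar a$. Since $(2K)^5\ge2/\theta_0$, the selected radii of rounds five apart decrease by a factor of at least two. Applying Lemma A.4 to each residue class modulo five gives $\sum\bar a\le10\sqrt{s\min\{s,m\}}$. The total cost of step 2 is therefore
$$O\Big(\log(2K)\Big[s\min\{m,\ s\log2K\}+\sqrt{Ks\min\{s,m\}}\Big]\Big).$$

The closing schedule has $O(\log2K)$ stages and uses $O(\sqrt{sK}\log2K)$ updates. Adding these costs proves (b).

Finally, an update uses $O\big(J[N+b\kappa^2\alpha^{-2}\log(J/\delta')]\big)$ gradient evaluations. For $J=\lceil\log(128K/\theta^2)\rceil$, we have $\alpha\ge1/e$ and $J=O(\log2K)$. For $J=1$, we have $\alpha^{-2}=O(K^2\theta^{-4})$ with $\theta\in\{1/2,\theta_0\}$. This gives the stated costs. □

## B. Proof of Theorem 4.6

We encode a random string in $\beta^*$. An informative query will reveal only the first position at which one guess of the string is wrong.

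**The parameter.** Let $1\le p\le\lfloor(m-2)/4\rfloor$, $k\ge1$ and $w\ge2$ be integers, to be chosen below. For each level $l\in[p]$, take disjoint blocks $I_{l,1},\dots,I_{l,k}\subseteq[d-1]$ of size $w$. We use two layouts.

- In the *disjoint* layout, all $pk$ blocks are disjoint.
- In the *shared* layout, $w=2$ and every level uses the same blocks.

Put $r_l=(R/2)16^{1-l}$ and $a_l=r_l/\sqrt k$. For a string $j=(j_{l,t})$ with $j_{l,t}\in I_{l,t}$, define
$$\beta^{(l)}(j)=\sum_{l'\le l}a_{l'}\sum_{t\le k}e_{j_{l',t}} .$$
Draw $j$ uniformly, draw an independent uniform sign $\varsigma$, and set $\beta^*=\beta^{(p)}(j)+\varsigma r_{p+1}e_d$. Then
$$\|\beta^*-\beta^{(l-1)}(j)\|\le\tfrac{16}{15}r_l\quad(l\le p+1),\qquad\|\beta^*\|\le R,\qquad r_{p+1}>2^{-m}R .$$

Each $x\in\mathbb R^d$ determines a guess $\hat j=\hat j(x)$, level by level. The symbol $\hat j_{l,t}$ is the first index in $I_{l,t}$ at which $x-\beta^{(l-1)}(\hat j)$ is largest. This rule does not involve $j$ or $\varsigma$. Later levels add between $0$ and $a_l/15$ to any block coordinate, so $\hat j(\beta^*)=j$.

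**The update map.** We construct a map $M$ with

$$\|M(x)-\beta^*\|\le(1-1/K)\|x-\beta^*\|\quad\text{for all }x.\tag{B.1}$$

If $\hat j(x)=j$, set $M(x)=\beta^*$. Otherwise let $(l,t)$ be the lexicographically first mismatch. Put
$$c=\beta^{(l-1)}(\hat j)=\beta^{(l-1)}(j),\qquad z=x-c,\qquad u=\beta^*-c,\qquad i=\hat j_{l,t},\qquad h_l=\frac{a_l}{4w}.$$
In both layouts, $u_i\le h_l$ and $\sum_{i'\in I_{l,t}}u_{i'}\ge a_l$.

First suppose $K\ge4608$ and $kw^2\le K/1152$.

1. If $\|z\|>4r_l$, set $M(x)=c$. The ratio of the new error to the old one is at most $4/11\le1-1/K$.
2. If $\|z\|\le4r_l$ and $z_i\ge a_l/(2w)$, put $v=-e_i$. Then $\langle v,u-z\rangle\ge h_l$.
3. If $\|z\|\le4r_l$ and $z_i<a_l/(2w)$, put $v=w^{-1/2}\sum_{i'\in I_{l,t}}e_{i'}$. The entries of $z$ on the block sum to less than $a_l/2$, so $\langle v,u-z\rangle\ge a_l/(2\sqrt w)\ge h_l$.

In cases 2 and 3, set $M(x)=x+h_lv$. Since $\|x-\beta^*\|\le6r_l$,
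$$\|M(x)-\beta^*\|^2\le\|x-\beta^*\|^2-h_l^2\le\Big(1-\frac1{576kw^2}\Big)\|x-\beta^*\|^2\le\Big(1-\frac2K\Big)\|x-\beta^*\|^2 .$$
This implies (B.1).

If $2\le K<4608$, use the shared layout with $k=1$ and set $M(x)=\beta^{(l)}(j)$. Since $w=2$, the mismatch determines this point. Its error is at most $a_l/15$. Moreover, $z_i\ge z_{j_{l,1}}$ and $u_{j_{l,1}}-u_i\ge14a_l/15$, so $\|x-\beta^*\|\ge14a_l/(15\sqrt2)$. Again (B.1) holds.

In every case with $\hat j(x)\ne j$, the value $M(x)$ is a function of $x$ and the position of the first mismatch.

**The components.** For every possible guess $\hat j$, draw an independent uniform index $\iota(\hat j)\in[n]$. Define
$$q_i(\beta;x)=-\frac\mu2\|\beta\|^2+\mu n\,\mathbf 1\{i=\iota(\hat j(x))\}\,\langle M(x),\beta\rangle .$$
Then $\nabla_1Q_n(\beta;x)=\mu(M(x)-\beta)$. Conditions 4.1 and 4.2 hold with $L=\mu$. We have $g=0$, and (B.1) gives (4.1).

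Say that a guess $\hat j$ is *submitted* when component $\iota(\hat j)$ is queried at some second argument $x$ with $\hat j(x)=\hat j$. All other queries return $-\mu\beta$. Let $F$ be the number of distinct guesses submitted and $B$ the number of component queries.

Consider a guess that has not yet been submitted. If at most $n/2$ indices have been tried for it, the next query for it succeeds with conditional probability at most $2/n$. At most $2B/n$ guesses ever have more than $n/2$ indices tried. Hence

$$\mathbb EF\le4\,\mathbb EB/n.\tag{B.2}$$

The number of distinct second arguments is also at least $F$.

**The number of guesses.** Until $j$ is submitted, the answers do not depend on $\varsigma$. No output is within $2^{-m}R$ of the parameters for both signs. Success with probability $9/10$ therefore requires that $j$ be submitted with probability at least $4/5$.

Fix $\iota$ and the algorithm's random seed. The algorithm is now a deterministic guessing strategy that is told the first mismatch of each submitted guess. If it stops before finding $j$, extend it by exhaustive search. Number the positions $1,\dots,pk$. Let $X_\nu$ count the distinct wrong symbols tried at position $\nu$ by guesses that are correct before $\nu$, up to the first guess that is correct through $\nu$.

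Given the first $\nu-1$ true symbols, the variables $X_1,\dots,X_{\nu-1}$ are determined. So is the order in which symbols are tried at position $\nu$ until the right one is found. The $X_\nu$ are therefore independent and uniform on $\{0,\dots,w-1\}$. By symmetry, $\sum_\nu X_\nu\ge pk(w-1)/2$ with probability at least $1/2$.

Each guess contributes to at most one $X_\nu$. Thus $F\ge pk(w-1)/2$ with probability at least $4/5+1/2-1=3/10$, and

$$\mathbb EF=\Omega(pkw).\tag{B.3}$$

**Choice of parameters.** Let $p_0=\lfloor(m-2)/4\rfloor=\Omega(m)$.

- If $K<4608$, take $p=p_0$ in the construction for small $K$. The sparsity is at most $3$, and (B.3) is $\Omega(m)=\Omega(T^\star)$.
- If $K\ge4608$, take the shared layout with $p=p_0$ and $k=\min\{\lfloor(s-1)/2\rfloor,\lfloor K/4608\rfloor\}$. The sparsity is at most $2k+1\le s$, and (B.3) is $\Omega(m\min\{s,K\})$.
- If in addition $s\le K$, take the disjoint layout with
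$$p=\min\{p_0,s-1\},\qquad k=\min\Big\{\Big\lfloor\frac{s-1}p\Big\rfloor,\Big\lfloor\frac K{4608}\Big\rfloor\Big\},\qquad w=\Big\lfloor\sqrt{\frac K{1152k}}\Big\rfloor\ge2 .$$
The sparsity is $pk+1\le s$, and $pkw+1\le s\sqrt K\le d$. Since $k=\Omega(s/p)$, the bound (B.3) is $\Omega(p\sqrt{kK})=\Omega(\sqrt{Ks\min\{s,m\}})$.

The best applicable choice gives $\mathbb EF=\Omega(T^\star)$. By (B.2), $b\,\mathbb EB=\Omega(NT^\star)$. These are averages over finitely many admissible instances, so they also bound the worst case. □

## C. Proof of Corollary 4.9

Conditions 4.1 and 4.2 hold with $L=\mu=1$. Let $M(x)=\mathbb EM_N(x)$. Daskalakis et al. (2017, Theorem 2) show that, whenever $x^\top\beta^*>0$,
$$\|M(x)-\beta^*\|\le\exp\Big(-\tfrac12\min\big\{\|x\|,\ x^\top\beta^*/\|x\|\big\}^2\Big)\|x-\beta^*\| .$$
On $\mathcal B(\xi/4;\beta^*)$ the minimum is at least $3\xi/4$. The factor is therefore at most $e^{-9\xi^2/32}\le1-\xi^2/5$.

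Let $\mathcal K=\{v:\|v\|\le1,\ \|v\|_1\le\sqrt s\}$. For $r\le R$ and $x,z\in\mathcal N(r)$, we have $x\in2\xi\mathcal K$ and $z-\beta^*\in4r\mathcal K$. So Condition 4.3 holds with $\gamma=1-\xi^2/5$ and
$$\Delta=4\sup_{x\in2\xi\mathcal K,\ v\in\mathcal K}|\langle M_N(x)-M(x),v\rangle| .$$

The set $\mathcal K$ lies in twice the convex hull of the $s$-sparse vectors of norm at most one (Plan & Vershynin, 2013, Lemma 3.1). Taking a $1/2$-net on each support gives $\mathcal K\subseteq4\,\mathrm{conv}(\mathcal V)$, where $\mathcal V$ lies in the unit ball and $|\mathcal V|\le(5ed/s)^s$.

We use the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12). For independent uniform signs $\varepsilon_j$, a convex increasing function $\Phi$, and 1-Lipschitz functions $\varphi_j$ vanishing at zero, it states that
$$\mathbb E\,\Phi\Big(\tfrac12\sup_t\Big|\sum_j\varepsilon_j\varphi_j(t_j)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_t\Big|\sum_j\varepsilon_jt_j\Big|\Big),$$
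where $t$ ranges over any bounded set.

Fix $v\in\mathcal V$ and put $W_v=N\sup_{x\in2\xi\mathcal K}|\langle M_N(x)-M(x),v\rangle|$. Symmetrize, and apply the inequality conditionally on the data, with $\varphi_j(t)=(v^\top y_j)\tanh(t/(v^\top y_j))$ and $\varphi_j=0$ if $v^\top y_j=0$. This gives
$$\mathbb Ee^{\lambda W_v}\le\mathbb E\exp\Big(32\lambda\xi\max_{x\in\mathcal V}\Big|\sum_j\varepsilon_j(x^\top y_j)(v^\top y_j)\Big|\Big)\le2|\mathcal V|\,e^{CN\lambda^2\xi^2}$$
for $0<\lambda\xi\le1/C$. The last step holds because the summands are independent, centered and sub-exponential with an absolute constant when $\xi\le1$.

Take $\lambda=\sqrt{\ell/N}/\xi$. Markov's inequality and a union bound over $v\in\mathcal V$ give $\Delta\le C\xi\sqrt{\ell/N}$ with probability at least $1-\delta$. Theorem 4.4(a), applied conditionally on the data with $K=5/\xi^2$, finishes the proof. □

## References

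Balakrishnan, S., Wainwright, M. J., and Yu, B. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1), 2017.

Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

Cai, T. T., Ma, J., and Zhang, L. CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *Annals of Statistics*, 47(3), 2019.

Chen, J., Zhu, J., Teh, Y. W., and Zhang, T. Stochastic expectation maximization with variance reduction. In *NeurIPS*, 2018.

Dalalyan, A. S., Grappin, E., and Paris, Q. On the exponentially weighted aggregate with the Laplace prior. *Annals of Statistics*, 46(5), 2018.

Daskalakis, C., Tzamos, C., and Zampetakis, M. Ten steps of EM suffice for mixtures of two Gaussians. In *COLT*, 2017.

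Dempster, A. P., Laird, N. M., and Rubin, D. B. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39(1), 1977.

Fort, G., Moulines, E., and Wai, H.-T. A stochastic path-integrated differential estimator expectation maximization algorithm. In *NeurIPS*, 2020.

Gilad-Bachrach, R., Navot, A., and Tishby, N. Bayes and Tukey meet at the center point. In *COLT*, 2004.

Guzmán, C. Open problem: The oracle complexity of smooth convex optimization in nonstandard settings. In *COLT*, 2015.

Huang, Z., Khachiyan, L., and Sikorski, K. Approximating fixed points of weakly contracting mappings. *Journal of Complexity*, 15(2), 1999.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

Juditsky, A., Kulunchakov, A., and Tsyntseus, H. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.

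Karimi, B., Wai, H.-T., Moulines, E., and Lavielle, M. On the global convergence of (fast) incremental expectation maximization methods. In *NeurIPS*, 2019.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Levin, A. Yu. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

Nemirovski, A., Onn, S., and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Newman, D. J. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3), 1965.

Park, J. and Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. In *ICML*, 2022.

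Plan, Y. and Vershynin, R. One-bit compressed sensing by linear programming. *Communications on Pure and Applied Mathematics*, 66(8), 2013.

Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62, 1967.

Sikorski, K. *Optimal Solution of Nonlinear Equations*. Oxford University Press, 2001.

Tang, J., Golbabaee, M., Bach, F., and Davies, M. Rest-Katyusha: Exploiting the solution's structure via scheduled restart schemes. In *NeurIPS*, 2018.

Varadhan, R. and Roland, C. Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scandinavian Journal of Statistics*, 35(2), 2008.

Wang, N., Zhang, X., and Mai, Q. Statistical analysis for a penalized EM algorithm in high-dimensional mixture linear regression model. arXiv:2307.11405, 2023.

Wang, Z., Gu, Q., Ning, Y., and Liu, H. High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729, 2014.

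Yi, X. and Caramanis, C. Regularized EM algorithms: A unified framework and statistical guarantees. In *NIPS*, 2015.

Zhu, R., Wang, L., Zhai, C., and Gu, Q. High-dimensional variance-reduced stochastic gradient expectation-maximization algorithm. In *ICML*, PMLR 70, 2017.
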